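\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,enumerate,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\diamondsuit$\\}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rr}{\mathcal{R}}
\DeclareMathOperator{\poly}{poly}

\begin{document}

\title{A conditional lower bound for every improvement of the Lyapunov-Metzler conditions for aperiodic sampled-data min-jumping rules}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Lyapunov-Metzler conditions for the stabilization of a linear impulsive system with $N$ jump maps involve an unknown stochastic matrix. For fixed $N$, gridding this matrix takes time $\eps^{-N(N-1)}$ times a polynomial in the size of the problem, where $\eps$ is the feasibility margin. It is proven that, under the exponential time hypothesis, this exponent is optimal up to an absolute constant factor, for every $N\ge2$ and every nondegenerate rational dwell-time range. The bound applies to every stabilizability test that is sound and no more conservative than these conditions. Indeed, each hard instance either satisfies the conditions or cannot be stabilized by any causal rule. Unless $\mathrm{P}=\mathrm{NP}$, no such test runs in polynomial time, even for two jump maps. Under periodic sampling, a polynomial-time test exists for every fixed $N$. It is also shown, with no complexity assumption, that the set of admissible stochastic matrices can have $\eps^{-\Omega(N^2)}$ connected components, each containing a point of margin $\eps$. The lower bounds use systems of growing dimension with singular jump maps.
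\end{abstract}

\section{Introduction}

A min-switching rule assigns a quadratic form to each mode of a system and activates the mode whose form is the smallest at the current state. The usual way to compute these forms is to solve the Lyapunov-Metzler inequalities of Geromel and Colaneri \cite{GC}. Briat \cite{Briat} extended this method to impulsive systems in which a jump map is selected at unpredictable sampling instants. His conditions are convex once a stochastic matrix $\Pi$ has been fixed, and he solves them using sum of squares programming. The choice of $\Pi$ is left open. He points out that the known simplifications do not carry over, because of the uncertain sampling interval and of the controller gains, and that brute force may be needed. As a possible remedy, he suggests letting $\Pi$ depend on the sampling interval.

Several hardness results are related to this question. Bilinear matrix inequalities are NP-hard \cite{TO}, and so is the minimization of the spectral radius of an affine matrix function \cite{Vlassis}. The closest result is due to Altschuler and Parrilo \cite{AP}, who prove that it is NP-hard to decide whether some distribution on a given set of matrices has a negative Lyapunov exponent. Parameter synthesis for Markov decision processes is studied in \cite{WJPK}. In the reductions of \cite{Vlassis,AP}, the number of matrices grows with the instance, whereas the examples of \cite{Briat} have two or three modes.

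More importantly, the hardness of a sufficient condition does not prevent a less conservative condition from being easy. Less conservative conditions do exist for switched systems; some use the $S$-procedure \cite{HKD} and others use convex inequalities on products of matrices \cite{FGJ}. The hardness of exact stabilizability \cite{TB} does not decide the matter either, since a sufficient condition is allowed to fail on the difficult stabilizable systems. What is needed is a family of hard instances in which every stabilizable system already satisfies the Lyapunov-Metzler conditions.

The purpose of this paper is to construct such a family. Given $N\ge2$, a nondegenerate rational dwell-time range and a graph with $\nu$ vertices, we build an impulsive system with $N$ jump maps and of dimension polynomial in $\nu$. If the graph is 3-colorable, the conditions of \cite{Briat} hold with margin $\eps=2^{-O(\nu/N^2)}/\poly(\nu)$. If it is not, no causal rule stabilizes the system. Under the exponential time hypothesis, any sound test that is no more conservative than these conditions therefore needs time $\eps^{-\Omega(N^2)}$, which is the order achieved by gridding $\Pi$. This covers the interval-dependent matrix suggested in \cite{Briat}. Aperiodicity is essential, since we also give a polynomial-time test for periodic sampling and fixed $N$. We are not aware of an earlier lower bound of this kind for a fixed number of modes.

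The construction borrows four ideas. Many discrete choices are stored in the digits of one real number, as in \cite{PV}. A square is evaluated by iterating a zigzag map, as in \cite{Yarotsky}. A coin controlled by an opponent is neutralized by a bet of zero mean, as in game-theoretic probability \cite{SV}. Finally, an automaton is written as a family of block matrices, as in \cite{Kozyakin}. The main difficulty is to combine them so that quadratic forms suffice in the colorable case while all causal rules fail in the other.

\medskip
\noindent\textbf{Notations.} We write $[N]=\{1,\ldots,N\}$, and $\Delta_N$ is the set of nonnegative $N\times N$ matrices whose columns sum to one. The semidefinite order is denoted by $\preceq$, the Euclidean norm by $|\cdot|$ and the spectral norm by $\|\cdot\|$. We set $|y|_Q^2=y^TQy$. The maximum norm and its induced norm are denoted by $\|\cdot\|_\infty$. The symbol $\poly$ stands for a polynomial that may depend on $N$ and, in Sections \ref{sec:lower} and \ref{sec:ex}, on the dwell-time range.

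\section{Problem formulation and motivations}

We consider the impulsive system $\Sigma$ given by
\begin{equation}
\dot x(t)=Ax(t),\ t\ne t_k,\qquad x(t_k^+)=J_{\sigma_k}x(t_k),
\end{equation}
where $x\in\mathbb{R}^n$, $\sigma_k\in[N]$ and $T_k:=t_{k+1}-t_k\in[T_{min},T_{max}]$ with $T_{min}>0$. This is the input-free case of the sampled-data impulsive systems of \cite{Briat}. The samples $x_k:=x(t_k)$ obey $x_{k+1}=e^{AT_k}J_{\sigma_k}x_k$.

A \emph{causal rule} selects $\sigma_k$ as an arbitrary function of $x_0,T_0,\ldots,T_{k-1}$, and hence has access to all past and present states. The system is \emph{stabilizable} if some causal rule yields $x_k\to0$ for every $x_0$ and every admissible sequence $(T_k)$.

The Lyapunov-Metzler conditions ask for $\Pi=[\pi_{ji}]\in\Delta_N$ and symmetric matrices $P_i$ such that
\begin{equation}\label{eq:LM}
J_i^Te^{A^T\theta}\Big(\sum_{j=1}^N\pi_{ji}P_j\Big)e^{A\theta}J_i-P_i+\eps I\preceq0,\qquad 0\preceq P_i\preceq I
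\end{equation}
for all $i\in[N]$ and $\theta\in[T_{min},T_{max}]$. The bound $P_i\preceq I$ only fixes the scale of the \emph{margin} $\eps\in(0,1)$. Note that \eqref{eq:LM} forces $P_i\succeq\eps I$. We denote by $\F_\eps(\Sigma)$ the set of matrices $\Pi$ for which \eqref{eq:LM} is feasible, and we let $\F(\Sigma)=\bigcup_{\eps>0}\F_\eps(\Sigma)$.

When \eqref{eq:LM} holds, the min-jumping rule $\sigma_k\in\arg\min_ix_k^TP_ix_k$ stabilizes the system \cite{Briat,GC}. This is because a minimum is at most an average, so that $\min_ix_k^TP_ix_k$ contracts by the factor $1-\eps$ at each step.

We call \emph{test} any algorithm which, given rational data $(\Sigma,\eps)$,
\begin{enumerate}[(a)]
\item accepts whenever $\F_\eps(\Sigma)\ne\emptyset$, and
\item rejects whenever $\Sigma$ is not stabilizable.
\end{enumerate}
Either answer is allowed in the remaining cases. Requirement (a) says that the test is no more conservative than \eqref{eq:LM}, and requirement (b) says that it is sound. A test need not use Lyapunov functions or min-jumping rules. The \emph{size} $s$ of an instance is the bit length of $(\Sigma,\eps)$ plus $\lceil\|A\|T_{max}\rceil$. The second term accounts for the cost of evaluating the matrix exponential.

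\begin{problem}
For a fixed number $N$ of jump maps, determine how the running time of the best test depends on $\eps$, up to factors that are polynomial in $s$.
\end{problem}

\section{Results for gridding and for periodic sampling}

\subsection{Preliminaries}

Let $\mathcal{G}_\eps$ be the set of matrices in $\Delta_N$ whose entries are multiples of $1/\lceil4N^2/\eps\rceil$. It has at most $(4N^2/\eps+2)^{N(N-1)}$ elements. This grid is fine enough in the following sense:

\begin{proposition}\label{prop:grid}
Every $\Pi\in\F_\eps(\Sigma)$ is joined to a point of $\mathcal{G}_\eps$ by a segment contained in $\F_{3\eps/4}(\Sigma)$.
\end{proposition}
\begin{proof}
In each column, round down all the entries except a largest one, which absorbs the difference. That entry is at least $1/N$ and grows by at most $\eps/(4N)$. Every matrix on the resulting segment is thus entrywise at most $(1+\eps/4)\Pi$. With the same $P_i$'s, the first term of \eqref{eq:LM} is then at most $(1+\eps/4)(P_i-\eps I)\preceq P_i-\frac{3\eps}{4}I$.
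\end{proof}

We also use two standard facts about polynomial inequalities in a fixed number of real variables. The feasibility of a system with rational coefficients can be decided in time polynomial in the number of polynomials, their degrees and their bit lengths \cite{Renegar}. The number of connected components of the solution set is polynomial in the number of polynomials and their degrees \cite{BPR}.

\subsection{Main results}

\begin{theorem}\label{th:upper}
Let $N\ge2$ be fixed. Then, the following statements hold:
\begin{enumerate}[(a)]
\item There is a test running in time $\eps^{-N(N-1)}\poly(s)$.
\item For systems with $T_{min}=T_{max}$, there is a test running in time $\poly(s)$, and $\F(\Sigma)$ has at most $\poly(n)$ connected components.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $\|e^{A\theta}J_i\|\le2^{O(s)}$. We can therefore replace $e^{A\theta}J_i$ by a Taylor polynomial $\tilde M_i(\theta)$ of degree $O(s)$ while changing the first term of \eqref{eq:LM} by at most $\eps/8$ in norm. We call the result the truncated conditions.

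\textbf{Proof of (a).} For $\Pi\in\mathcal{G}_\eps$, let $\mathcal{K}_\Pi$ be the convex set of tuples $(P_i)$ that satisfy the truncated conditions with margin $\eps/4$. Any point of $\mathcal{K}_\Pi$ solves \eqref{eq:LM} with margin $\eps/8$ and proves stabilizability.

If $\F_\eps(\Sigma)\ne\emptyset$, then Proposition \ref{prop:grid} gives a $\Pi\in\mathcal{G}_\eps$ for which the truncated conditions have a solution $P$ with margin $5\eps/8$. The set $\mathcal{K}_\Pi$ then contains a ball of radius $2^{-O(s)}$ centered at $\frac45P$.

Separation from $\mathcal{K}_\Pi$ amounts to checking that univariate polynomial matrices are semidefinite on an interval, and to finding a violating point otherwise. This is done in polynomial time by isolating the real roots of the coefficients of their characteristic polynomials. In time $\poly(s)$, the ellipsoid method \cite{GLS} thus either finds a point of $\mathcal{K}_\Pi$ or shows that it contains no such ball. The test runs it for every $\Pi\in\mathcal{G}_\eps$ and accepts if a point is found.

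\textbf{Proof of (b).} Define the positive linear operator $\mathcal{L}_\Pi(X)_i=\tilde M_i^T(\sum_j\pi_{ji}X_j)\tilde M_i$ on $N$-tuples of symmetric matrices. The test accepts if, for some $\Pi\in\Delta_N$, the equations
\begin{equation}\label{eq:per}
X_i=\mathcal{L}_\Pi(X)_i+\tfrac{\eps}{2}I,\quad i\in[N],
\end{equation}
have a unique solution and this solution satisfies $0\prec X_i\prec I$. Such a solution verifies \eqref{eq:LM} with margin $3\eps/8$, so the test is sound.

Conversely, if \eqref{eq:LM} holds, then $P_i-\mathcal{L}_\Pi(P)_i\succeq\frac{7\eps}{8}I$. Hence $\mathcal{L}_\Pi$ has spectral radius less than one, and the Neumann series gives $0\prec X_i\preceq\frac47P_i$. So the test accepts.

The matrix of $\mathcal{L}_\Pi$ is affine in $\Pi$. By Cramer's rule and Sylvester's criterion, acceptance is expressed by $\poly(n)$ polynomial conditions of degree $\poly(n)$ in the $N^2$ entries of $\Pi$. They can be computed by interpolation and decided in time $\poly(s)$. The set $\F(\Sigma)$ has a description of the same kind, with the exact matrices in \eqref{eq:per} and without the constraint $X_i\prec I$. This bounds its number of components.
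\end{proof}

\section{Results for arbitrary tests under aperiodic sampling}\label{sec:lower}

We first associate a game with a graph, then realize the game as an impulsive system, and finally derive the lower bounds. Throughout, $N\ge2$ and the rationals $0<T_{min}<T_{max}$ are fixed, and $C$ denotes positive constants that depend only on them. The graph $G$ has $\nu$ vertices and at least one edge. We assume that $\nu$ is large enough, which can be arranged by adding isolated vertices.

\subsection{Preliminaries}

Let $D=(N-1)^2$, $B=\lceil\nu/D\rceil$, $g=\lceil\log_3N\rceil$ and
\begin{equation}\label{eq:const}
\begin{gathered}
\eta=\tfrac16\,9^{-(g+2B+1)},\qquad L=2(g+2B+1)+6,\qquad R=2L+3,\\
\beta=\eta/R,\qquad \mu=\beta^2/(500D),\qquad\lambda=1-\mu,\qquad\delta=\beta^5.
\end{gathered}
\end{equation}
Note that $\beta\to0$ as $\nu\to\infty$.

\medskip
\noindent\textbf{Encoding of the colorings.} The colors are $-1,0,1$, and we associate with them the maps
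\begin{equation*}
\psi_{-1}(t)=\frac{t-2}{3},\qquad\psi_0(t)=-\frac t3,\qquad\psi_1(t)=\frac{t+2}{3}.
\end{equation*}
They send $[-1,1]$ onto its three thirds. Every $t\in[-1,1]$ thus has an \emph{itinerary}, that is, a word $\kappa_1\cdots\kappa_L$ such that $t\in\psi_{\kappa_1}\circ\cdots\circ\psi_{\kappa_L}([-1,1])$.

The index $\alpha=(a,b)$ ranges over the $D$ elements of $\{2,\ldots,N\}^2$. We assign to the vertices $v$ distinct pairs $(\alpha(v),j(v))$ with $j(v)\in\{g+2,g+4,\ldots,g+2B\}$. A vector $p\in[-1,1]^D$ \emph{encodes} the coloring $\chi$ if its entries $p_\alpha$ have itineraries $\kappa^\alpha$ such that $\chi(v)=\kappa^{\alpha(v)}_{j(v)}$ for all $v$. Every $p$ encodes at least one coloring, which need not be proper. For $\Pi\in\Delta_N$, we define $p(\Pi)$ by $p_{(a,b)}(\Pi)=2\pi_{ba}-1$.

\medskip
\noindent\textbf{The game.} There are two players. At each step, the \emph{sampler} makes a move, and then the \emph{scheduler} gives an answer $\omega\in[N]^N$. A random answer is called \emph{$\Pi$-distributed} if its entries are independent and $\omega_a=b$ with probability $\pi_{ba}$.

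The game has a vector of real registers $z=((m_\alpha,q_\alpha)_\alpha,w)$, which is initially zero. For $\alpha=(a,b)$, let $o_\alpha=1$ if $\omega_a=b$ and $o_\alpha=-1$ otherwise. At every step,
\begin{equation}\label{eq:filter}
m_\alpha^+=\lambda m_\alpha+\mu o_\alpha,\qquad q_\alpha^+=\lambda^2q_\alpha+\lambda\mu o_\alpha m_\alpha+\mu^2/2.
\end{equation}
Along any play, we therefore have $|m_\alpha|\le1$ and $q_\alpha=m_\alpha^2/2$.

The steps are grouped into \emph{rounds} of length $R$, and each step gives a reward to the sampler. In the opening step of a round, the sampler selects an edge and a color $\hat\kappa$. The reward is $\eta$ and $w^+=0$. A \emph{pass} is then played for each of the two endpoints of the edge. The pass for the endpoint $v$ uses a sign $c$, initially equal to $1$, and consists of the following $L+1$ steps.
\begin{itemize}
\item \emph{Levels $j=L,\ldots,1$.} The sampler selects a color $\kappa$, which must be $\hat\kappa$ if $j=j(v)$. Let $d=\kappa$ if $\kappa\ne0$ and $d=-c$ otherwise, so that $\psi_\kappa(c)=(c+2d)/3$. The new sign is $c^+=c$ if $\omega_1=1$ and $c^+=d$ otherwise. With $\xi=c^+-\psi_\kappa(c)$ and the slope $\psi_\kappa'=\pm1/3$, the update of $w$ and the reward are
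\begin{equation}\label{eq:level}
w^+=\psi_\kappa'w-\xi,\qquad r=9^{1-j}\big(\xi^2-2\psi_\kappa'w\xi\big).
\end{equation}
\item \emph{Closing step.} The reward is $r=-(2q_\alpha-2cm_\alpha+1)$ with $\alpha=\alpha(v)$, and $w^+=0$.
\end{itemize}
A \emph{position} $u$ is either the root, where rounds start, or a record of the edge, the color $\hat\kappa$, the endpoint, the step of the pass and the sign. There are $\poly(\nu)$ positions. A move $l$ is understood to include the position where it is played, and there is a single move at a closing step.

The sampler thus claims that an edge is monochromatic in the coloring stored in $m$, and the passes check this claim. The term of \eqref{eq:level} that contains $w$ is a bet on $\xi$. It protects a truthful sampler against every scheduler, and it has zero mean when $\omega_1=1$ with probability $1/3$.

\medskip
\noindent\textbf{The matrices of the game.} Given $l$ and $\omega$, the update $z^+=Fz+F_0$ and the reward $r(z)=r_0+r_1^Tz$ are affine, with coefficients bounded by $C$. Moreover, $\|F\|_\infty\le\lambda$ since $\lambda^2+\lambda\mu=\lambda$. We define
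\begin{equation}
M_{l,\omega}=\begin{bmatrix}1+\delta r_0&\delta r_1^T\\F_0&F\end{bmatrix}.
\end{equation}
Along a play, these matrices act on a vector $Y=(X,Z)$ with $X$ scalar, starting from $(1,0)$. Our first result describes what a truthful sampler obtains:

\begin{proposition}\label{prop:no}
Along any play, $X$ remains positive and $\log X$ changes by at most $C\delta$ per step. Moreover, if $p$ encodes an improper coloring, then there is a way of playing a round, depending only on $p$, such that for all answers $\log X$ increases over the round by at least
\begin{equation}\label{eq:gain}
\delta\Big(\frac\eta2-4\sum|m_\alpha-p_\alpha|\Big).
\end{equation}
The sum has one term for each of the two passes, evaluated at its closing step with $\alpha=\alpha(v)$.
\end{proposition}
\begin{proof}
The ratio $\hat z=Z/X$ obeys $\hat z^+=(F\hat z+F_0)/(1+\delta r(\hat z))$, and $X^+=(1+\delta r(\hat z))X$. The registers $z$ are bounded by $C$ along any play. As long as $\|\hat z-z\|_\infty\le1$, we thus have $|r(\hat z)|\le C$ and
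\begin{equation*}
\|\hat z^+-z^+\|_\infty\le\lambda\|\hat z-z\|_\infty+C\delta.
\end{equation*}
By induction, $\|\hat z-z\|_\infty\le C\delta/\mu\le C\beta^3\le1$ at all times. This proves the first statement, and shows that $\log X^+-\log X\ge\delta(r(z)-C\beta^3)$. Since $CR\beta^3=C\eta\beta^2\le\eta/4$, it remains to obtain a total reward of at least $3\eta/4-4\sum|m_\alpha-p_\alpha|$.

Take itineraries $\kappa^\alpha$ of the $p_\alpha$'s that give an improper coloring. The sampler selects a monochromatic edge and its color. In the pass for $v$, with $\alpha=\alpha(v)$, it plays $\kappa_j^\alpha$ at level $j$, which is allowed.

By \eqref{eq:level}, we have $w^++c^+=\psi_\kappa(w+c)$. At the closing step, $w+c$ is therefore equal to $h:=\psi_{\kappa_1^\alpha}\circ\cdots\circ\psi_{\kappa_L^\alpha}(1)$, and $|h-p_\alpha|\le2\cdot3^{-L}$. The reward at level $j$ equals $9^{1-j}(w^+)^2-9^{-j}w^2$ and the pass starts with $w=0$, so these rewards telescope. The total reward of the pass is
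\begin{equation*}
(h-c)^2-(m_\alpha-c)^2\ge-4|h-m_\alpha|\ge-8\cdot3^{-L}-4|m_\alpha-p_\alpha|.
\end{equation*}
We conclude by adding the opening reward and both passes, since $16\cdot3^{-L}=96\eta/729\le\eta/4$.
\end{proof}

The next result shows that a proper coloring yields a quadratic certificate:

\begin{proposition}\label{prop:yes}
Let $\chi$ be a proper coloring of $G$. Then, there exist $\Pi^\chi\in\Delta_N$ with entries at least $1/(9N)$ and matrices $0\preceq Q_u\preceq2I$ indexed by the positions such that $p(\Pi^\chi)$ encodes $\chi$ and
\begin{equation}\label{eq:Q}
\E\big[M_{l,\omega}^TQ_{u^+}M_{l,\omega}\big]\preceq Q_u-\beta^7I
\end{equation}
for every position $u$ and every move $l$ at $u$. Here $\omega$ is $\Pi^\chi$-distributed and $u^+$ is the next position.
\end{proposition}
\begin{proof}
\textbf{Choice of $\Pi^\chi$.} Fix $\alpha=(a,b)$. Let $\kappa_j^*=-1$ for $j\le g$, let $\kappa^*_{j(v)}=\chi(v)$ when $\alpha(v)=\alpha$, and let $\kappa_j^*=0$ for all other $j\le L$. Define
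\begin{equation*}
p^{(L)}=0,\qquad p^{(j-1)}=\psi_{\kappa_j^*}(p^{(j)}),\qquad p_\alpha=p^{(0)}.
\end{equation*}
Beyond the index $g$, no two consecutive letters are nonzero, so $|p^{(j)}|\le7/9$ for $j\ge g$. Since $\kappa_{g+1}^*=0$, we also have $|p^{(g)}|\le1/3$. We set
\begin{equation*}
\pi_{ba}=\frac{1+p_\alpha}{2}=3^{-g}\,\frac{1+p^{(g)}}{2}\in\Big[\frac1{9N},\frac2{3N}\Big].
\end{equation*}
The remaining entry $\pi_{1a}$ of the column $a\ge2$ is then at least $1/3$. The first column is $\pi_{11}=1/3$ and $\pi_{b1}=2/(3(N-1))$ for $b\ge2$. With this choice, $\E o_\alpha=p_\alpha$, $\E\xi=0$ and $\E\xi^2\le1$.

\textbf{The game with frozen registers.} Let $\bar r$ be the expected reward of a move when $m_\alpha=p_\alpha$ and $q_\alpha=p_\alpha^2/2$. It does not depend on $w$. It equals $9^{1-j}\E\xi^2$ at level $j$ and $-(p_\alpha-c)^2$ at a closing step. We claim that, for every strategy of the sampler, the expected sum of $\bar r$ over a round is at most $-\eta$.

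Consider a pass and let $V(j,c)=-9^{-j}(p^{(j)}-c)^2$, so that $\bar r=V(0,c)$ at the closing step. Define the \emph{loss} of the color $\kappa$ at level $j$ as
\begin{equation*}
V(j,c)-\bar r-\E V(j-1,c^+)=9^{1-j}\big(p^{(j-1)}-\psi_\kappa(c)\big)^2-9^{-j}\varrho^2,
\end{equation*}
where $\varrho=|p^{(j)}-c|\le1+|p^{(j)}|\le2$. Since $|p^{(j-1)}-\psi_{\kappa_j^*}(c)|=\varrho/3$, the loss is zero if $\psi_\kappa(c)=\psi_{\kappa_j^*}(c)$. Otherwise, these two numbers differ by $4/3$ and we call the move \emph{wrong}. The loss is then at least
\begin{equation*}
9^{-j}\big((4-\varrho)^2-\varrho^2\big)\ge8\cdot9^{-j}\big(1-|p^{(j)}|\big)\ge0.
\end{equation*}
For $g\le j\le g+2B+1$, a wrong move thus loses at least $9^{-j}\ge6\eta$. By telescoping, the expected sum of $\bar r$ over a pass equals $V(L,1)$, which is nonpositive, minus the expected total loss.

As $\chi$ is proper, one endpoint $v$ of the selected edge has $\chi(v)\ne\hat\kappa$. The affine maps $\psi_{\hat\kappa}$ and $\psi_{\chi(v)}$ are distinct, so the forced move at level $j(v)$ is wrong for at least one value of the sign. At the preceding level $j(v)+1$, we have $\kappa^*_{j(v)+1}=0$. Either the move at that level is wrong, or $d=-c$ and each sign has probability at least $1/3$. The expected loss in this pass is therefore at least $2\eta$. The opening reward is $\eta$, and the claim follows.

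Let $U_u=0$ at the root. At any other position, let $U_u$ be the largest expected sum of $\bar r$ until the end of the round, plus $\beta$ times the number of remaining steps. Then $|U_u|\le C$. By dynamic programming, the claim and the identity $R\beta=\eta$, every move satisfies
\begin{equation}\label{eq:U}
\bar r+\E U_{u^+}\le U_u-\beta.
\end{equation}

\textbf{Fluctuations of the registers.} From now on, $z$ is an arbitrary vector, and we do not assume that $q_\alpha=m_\alpha^2/2$. Omitting the index $\alpha$, let $e=m-p$, $f=2q-2pm+p^2$ and $\zeta=o-p$. Since $o^2=1$, \eqref{eq:filter} becomes
\begin{equation}\label{eq:ef}
e^+=\lambda e+\mu\zeta,\qquad f^+=\lambda^2f+2\lambda\mu\zeta e+\mu^2\zeta^2.
\end{equation}
Hence $\E(e^+)^2\le\lambda^2e^2+\mu^2$ and, by convexity, $(\E f^+)^2\le(\lambda^2|f|+\mu^2)^2\le\lambda^2f^2+\mu^3$. The variable $f^+$ is affine in $o$ with slope $2\lambda\mu e-2\mu^2p$, so its variance is at most $8\mu^2e^2+8\mu^4$. As $\mu\le1/9$, the function $W=\sum_\alpha(e_\alpha^2+f_\alpha^2)$ satisfies
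\begin{equation}\label{eq:W}
\E W^+\le(1-\mu)W+2D\mu^2.
\end{equation}
We also have $\E(w^+)^2\le w^2/9+1$. Finally, $\E r(z)=\bar r$ except at a closing step, where $r(z)=\bar r-f_\alpha-2(p_\alpha-c)e_\alpha$. In all cases,
\begin{equation}\label{eq:r}
\E r(z)\le\bar r+5\sqrt W\le\bar r+\frac\beta4+\frac{25}{\beta}W.
\end{equation}
Define the quadratic polynomials
\begin{equation*}
S_u(z)=U_u+\frac{26}{\beta\mu}W+\frac\beta8w^2.
\end{equation*}
Combining \eqref{eq:U}, \eqref{eq:W} and \eqref{eq:r} with $52D\mu/\beta\le\beta/8$ gives
\begin{equation}\label{eq:S}
\E\big[r(z)+S_{u^+}(z^+)\big]-S_u(z)\le-\frac\beta2-\frac W\beta-\frac\beta9w^2\le-\frac\beta C\big(1+|z|^2\big).
\end{equation}

\textbf{Homogenization.} The expression $\hat S_u(X,Z)=X^2S_u(Z/X)$ defines a quadratic form of norm at most $C\beta^{-3}$. Let $Y^TQ_uY=X^2+2\delta\hat S_u(Y)$. Since $S_u\ge-C$ and $\delta\beta^{-3}=\beta^2$, we have $0\preceq Q_u\preceq2I$.

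Let $X\ne0$, $z=Z/X$ and $Y^+=M_{l,\omega}Y$. Then $Z^+=Xz^+$ and $X^+=X+\delta Xr(z)$, where $|Xr(z)|\le C|Y|$. It follows that
\begin{equation*}
|Y^+|^2_{Q_{u^+}}\le X^2+2\delta X^2\big(r(z)+S_{u^+}(z^+)\big)+C\delta^2\beta^{-3}|Y|^2.
\end{equation*}
By \eqref{eq:S}, we obtain $\E|Y^+|^2_{Q_{u^+}}-|Y|^2_{Q_u}\le(-\beta^6/C+C\beta^7)|Y|^2\le-\beta^7|Y|^2$ for $\beta$ small enough. The case $X=0$ follows by continuity.
\end{proof}

\subsection{Realization of the game as an impulsive system}

The modes will spell out the answers of the scheduler, and the sampling intervals will select the moves of the sampler.

\medskip
\noindent\textbf{Reading the answers.} To obtain $\omega_a$, we wait for the mode $a$ and record the mode that follows it. A \emph{node} is either a position or a tuple $(l;\omega_1,\ldots,\omega_{a-1})$ with $a\in[N]$. A \emph{cell} is a node together with a \emph{last mode} $i\in[N]$. A \emph{label} is a cell, together with a move if its node is a position. The labels are numbered $\iota=1,\ldots,\Lambda$, where $\Lambda\le\poly(\nu)$.

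A label and a new mode $b$ determine a new cell, with last mode $b$, and a matrix:
\begin{itemize}
\item From a position with the move $l$, the new node is $(l;)$ and the matrix is $I$.
\item From $(l;\omega_1,\ldots,\omega_{a-1})$ with $i\ne a$, the node is unchanged and the matrix is $I$.
\item From $(l;\omega_1,\ldots,\omega_{a-1})$ with $i=a$, we set $\omega_a=b$. If $a<N$, the new node is $(l;\omega_1,\ldots,\omega_a)$ and the matrix is $I$. If $a=N$, it is the next position and the matrix is $M_{l,\omega}$.
\end{itemize}
Consider vectors $y$ having one block of the size of $Y$ for each cell. Let $G_{\iota,b}$ be the block matrix whose only nonzero block is the above matrix, mapping the cell of $\iota$ to the new cell.

\begin{proposition}\label{prop:serial}
Let $\chi$ be a proper coloring, $\Pi=\Pi^\chi$ and $\gamma=\beta^7/(11N^2)$. Then, there exists a matrix $\gamma I\preceq\Rr\preceq CI$ such that
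\begin{equation}\label{eq:serial}
\sum_{b=1}^N\pi_{bi}|G_{\iota,b}y|_\Rr^2\le|y|_\Rr^2-\gamma|y|^2
\end{equation}
for all $i\in[N]$, all labels $\iota$ and all $y$ supported on the cells with last mode $i$.
\end{proposition}
\begin{proof}
We take $\Rr$ block diagonal. At a cell whose node is the position $u$, the block is $Q_u$. At a cell with node $(l;\omega_1,\ldots,\omega_{a-1})$, the block is
\begin{equation*}
\E\big[M_{l,\omega}^TQ_{u^+}M_{l,\omega}\,\big|\,\omega_1,\ldots,\omega_{a-1}\big]+\gamma\bar tI.
\end{equation*}
Here $\bar t$ is the expected number of transitions needed to reach a position from this cell when each mode $i$ is followed by $b$ with probability $\pi_{bi}$. The entries of $\Pi$ are at least $1/(9N)$, so $\bar t\le N(9N+1)\le10N^2$.

Let $y$ be supported on the cell of $\iota$. For a cell of the second kind, \eqref{eq:serial} holds with equality, because the conditional expectation is preserved on average and $\bar t$ decreases by one on average. For a cell of the first kind, it follows from \eqref{eq:Q} and $10N^2\gamma-\beta^7\le-\gamma$. In particular, every block is at least $\gamma I$. The general case follows since $G_{\iota,b}$ vanishes on all the other cells.
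\end{proof}

\noindent\textbf{Selecting the labels.} Let $\theta_\iota=T_{min}+\iota(T_{max}-T_{min})/\Lambda$. The next result will ensure that the other sampling intervals give no additional power to the sampler:

\begin{proposition}\label{prop:interp}
One can compute in time $\poly(\nu)$ rational polynomials $\varphi_1,\ldots,\varphi_\Lambda$ that are nonnegative and have sum at most one on $[0,T_{max}]$, and such that $\varphi_\iota(\theta_\iota)=1$ for all $\iota$.
\end{proposition}
\begin{proof}
Let $\rho=(T_{max}-T_{min})/(\Lambda T_{max})$. With $t=(\theta-\theta_\iota)/T_{max}\in[-1,1]$, define
\begin{equation*}
\Gamma_\iota(\theta)=(1-t^2)^{\lceil4/\rho^2\rceil}\prod_{k=1}^{\Lambda}\Big(1-\frac{t^2}{k^2\rho^2}\Big)^2.
\end{equation*}
This polynomial equals one at $\theta_\iota$ and zero at the other points $\theta_{\iota'}$. It takes values in $[0,1]$, because $1-t^2\le e^{-t^2}$, $|1-a|\le e^a$ for $a\ge0$, and $\sum_kk^{-2}<2$. The polynomials $\varphi_\iota=\Gamma_\iota\prod_{\iota'<\iota}(1-\Gamma_{\iota'})$ have degree at most $C\Lambda^3$, and their sum is $1-\prod_\iota(1-\Gamma_\iota)$.
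\end{proof}

\noindent\textbf{The system.} Let $K$ be the largest degree of the $\varphi_\iota$'s, and let $\mathbf{v}(\theta)$ be the vector of the Chebyshev polynomials of degrees $0,\ldots,K$, shifted to $[0,T_{max}]$. On this interval, $|\mathbf{v}(\theta)|^2\le K+1$. We have $\mathbf{v}'=A_0\mathbf{v}$, where $A_0$ is rational and strictly triangular, with entries at most $4K/T_{max}$ in absolute value. Write $\varphi_\iota(\theta)=\hat\varphi_\iota^T\mathbf{v}(\theta)$. The entries of $\hat\varphi_\iota$ are at most $2$ in absolute value since $|\varphi_\iota|\le1$. The system $\Sigma_G$ is defined by
\begin{equation}\label{eq:sys}
A=I\otimes A_0,\qquad J_b=(I\otimes\mathbf{v}(0))\Phi_b,\qquad\Phi_b=\sum_{\iota=1}^\Lambda G_{\iota,b}\otimes\hat\varphi_\iota^T.
\end{equation}
It satisfies
\begin{equation}\label{eq:id}
e^{A\theta}J_b=(I\otimes\mathbf{v}(\theta))\Phi_b,\qquad\Phi_b(I\otimes\mathbf{v}(\theta))=G_b(\theta):=\sum_{\iota=1}^\Lambda\varphi_\iota(\theta)G_{\iota,b},
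\end{equation}
and $G_b(\theta_\iota)=G_{\iota,b}$. Every strategy of the sampler can now be implemented:

\begin{proposition}\label{prop:sim}
For every strategy of the sampler, there exist an initial state $x_0$ and a choice of each $T_k$ as a function of $\sigma_0,\ldots,\sigma_k$ with the following property. For every mode sequence such that $x_k\to0$, the answers read from the modes form an infinite play against this strategy, and $X\to0$ along this play.
\end{proposition}
\begin{proof}
Let $y_{-1}$ be equal to $(1,0)$ in the cell given by the root and the last mode $1$, and to zero elsewhere. Let $x_0=y_{-1}\otimes\mathbf{v}(\theta_\iota)$, where $\iota$ is the label formed by this cell and the first move of the strategy. By \eqref{eq:id}, the vectors $y_k=\Phi_{\sigma_k}x_k$ obey $y_0=G_{\iota,\sigma_0}y_{-1}$ and $y_{k+1}=G_{\sigma_{k+1}}(T_k)y_k$.

Choose $T_k=\theta_{\iota_k}$, where $\iota_k$ consists of the current cell and, at a position, of the move prescribed by the strategy. By induction, $y_k$ has a single nonzero block, which is the current vector $Y$ of the play. If only finitely many answers are completed, this block is eventually constant, with $X>0$ by Proposition \ref{prop:no}. As $x_k\to0$ implies $y_k\to0$, the result follows.
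\end{proof}

\subsection{Main results}

\begin{theorem}\label{th:main}
Let $N\ge2$ and the rationals $0<T_{min}<T_{max}$ be fixed. From a graph $G$ with $\nu$ vertices, one can compute in polynomial time an instance $(\Sigma_G,\eps_G)$ of size $\poly(\nu)$, with $N$ jump maps, this dwell-time range, a nilpotent matrix $A$ and
\begin{equation}\label{eq:eps}
\eps_G^{-1}\le2^{45\nu/(N-1)^2}\poly(\nu),
\end{equation}
such that the following statements are equivalent:
\begin{enumerate}[(a)]
\item The graph $G$ is 3-colorable.
\item The conditions \eqref{eq:LM} are feasible for $\Sigma_G$ with margin $\eps_G$.
\item The system $\Sigma_G$ is stabilizable by some causal rule.
\end{enumerate}
Moreover, $\Pi^\chi\in\F_{\eps_G}(\Sigma_G)$ for every proper coloring $\chi$.
\end{theorem}
\begin{proof}
The system \eqref{eq:sys} is computable in polynomial time, and $\|A\|T_{max}\le4K(K+1)$.

\textbf{Proof that (a) implies (b).} Let $\chi$ be a proper coloring, and let $\Pi$, $\Rr$ and $\gamma$ be as in Proposition \ref{prop:serial}. Define
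\begin{equation*}
P_i=\Phi_i^T\Rr\Phi_i+\tau I,\qquad\tau=\gamma/(K+1).
\end{equation*}
For any $x$, the vector $y=\Phi_ix$ is supported on the cells with last mode $i$. The numbers $\varphi_\iota(\theta)$ are nonnegative with sum at most one. Using \eqref{eq:id}, convexity and \eqref{eq:serial}, we thus get
\begin{align*}
\sum_{b=1}^N\pi_{bi}\big|e^{A\theta}J_ix\big|^2_{P_b}&=\sum_{b=1}^N\pi_{bi}|G_b(\theta)y|_\Rr^2+\tau|\mathbf{v}(\theta)|^2|y|^2\\
&\le|y|_\Rr^2-\gamma|y|^2+\gamma|y|^2=x^TP_ix-\tau|x|^2
\end{align*}
for all $\theta\in[T_{min},T_{max}]$. The norms $\|\Phi_i\|$ are polynomial in $\nu$. Hence $P_i\preceq\nu^{C_0}I$ for an integer $C_0$ that depends only on $N$ and on the range. Dividing by $\nu^{C_0}$ gives \eqref{eq:LM} with $\eps_G:=\tau\nu^{-C_0}$, which does not depend on $\chi$. By \eqref{eq:const}, we have $\eps_G^{-1}\le9^{14B}\poly(\nu)$. The bound \eqref{eq:eps} follows from $9^{14}<2^{45}$ and $B\le\nu/(N-1)^2+1$.

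\textbf{Proof that (b) implies (c).} The min-jumping rule is causal and stabilizing.

\textbf{Proof that (c) implies (a).} Assume that $G$ is not 3-colorable. At the start of each round, let the sampler set $p$ equal to the current value of $m$. This vector encodes an improper coloring, so the sampler can play the round as in Proposition \ref{prop:no}. Each $m_\alpha$ moves by at most $2\mu$ per step. By \eqref{eq:gain}, $\log X$ therefore increases by at least $\delta(\eta/2-16\mu R)>0$ in every round, and $X$ does not tend to zero along any infinite play.

Now take any causal rule. It determines $\sigma_k$ before $T_k$ is chosen, so Proposition \ref{prop:sim} defines an admissible sequence $(T_k)$ recursively. Along this sequence, $x_k$ does not tend to zero.
\end{proof}

Recall that 3-colorability is NP-complete. The exponential time hypothesis (ETH) states that, for some $c'>0$, no algorithm decides 3-SAT with $k$ variables in time $2^{c'k}$ times a polynomial. By \cite{IPZ}, it implies that, for some $c_0>0$, no algorithm decides the 3-colorability of graphs with $\nu$ vertices in time $2^{c_0\nu}$ times a polynomial. This leads to the counterpart of Theorem \ref{th:upper}:

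\begin{corollary}\label{cor:main}
Consider the systems with a fixed number $N\ge2$ of jump maps, a fixed rational range $0<T_{min}<T_{max}$ and a nilpotent matrix $A$. Then, the following statements hold:
\begin{enumerate}[(a)]
\item Unless $\mathrm{P}=\mathrm{NP}$, no test for these systems runs in time $\poly(s)$.
\item Under ETH, no test for these systems runs in time $\eps^{-c_1N^2}\poly(s)$, where $c_1>0$ is a constant that depends neither on $N$ nor on the range.
\end{enumerate}
\end{corollary}
\begin{proof}
By Theorem \ref{th:main}, a test accepts $(\Sigma_G,\eps_G)$ if and only if $G$ is 3-colorable. This proves (a). Since $N^2\le4(N-1)^2$, the bound \eqref{eq:eps} gives $\eps_G^{-c_1N^2}\le2^{180c_1\nu}\poly(\nu)$. Statement (b) follows with $c_1=c_0/180$.
\end{proof}

The difficulty of these instances lies entirely in the choice of $\Pi$. Once $\Pi^\chi$ is known, the proof of Theorem \ref{th:upper}(a) produces a stabilizing min-jumping rule in polynomial time. Moreover, since $A$ is nilpotent, the clock-dependent matrices $e^{A^T\theta}(\sum_j\pi_{ji}P_j)e^{A\theta}$ used in \cite{Briat} are polynomials in $\theta$ of degree at most $2K$, so they need not be approximated.

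\section{Examples}\label{sec:ex}

\subsection{Example 1. A matrix $\Pi$ that depends on the sampling interval}

Replace $\Pi$ in \eqref{eq:LM} by a function $\Pi(\theta)\in\Delta_N$, as suggested in \cite{Briat}, taken from any class that contains the constant functions. The new conditions are implied by \eqref{eq:LM}. They still imply stabilizability, because $\min_jx^TP_jx\le\sum_j\pi_{ji}(\theta)x^TP_jx$. An algorithm that decides them is therefore a test, and Corollary \ref{cor:main} applies to it. The same reasoning covers any sound relaxation of \eqref{eq:LM} based on the $S$-procedure, on several sampling steps or on non-quadratic Lyapunov functions. Such relaxations may certify more systems but, under ETH, they cannot reduce the order of the worst-case exponent.

\subsection{Example 2. Disjoint triangles}

This example gives a geometric version of the lower bound, which needs no complexity assumption.

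\begin{theorem}\label{th:comp}
Let $N\ge2$ and the rationals $0<T_{min}<T_{max}$ be fixed. Then, the following statements hold:
\begin{enumerate}[(a)]
\item For every $\Sigma$ and $\eps$, the set $\F_\eps(\Sigma)$ meets at most $(4N^2/\eps+2)^{N(N-1)}$ connected components of $\F(\Sigma)$.
\item If $G$ consists of $\nu/3$ disjoint triangles and $\nu$ is large enough, then $\F_{\eps_G}(\Sigma_G)$ meets at least $6^{\nu/3}\ge\eps_G^{-(N-1)^2/54}$ connected components of $\F(\Sigma_G)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Statement (a) follows from Proposition \ref{prop:grid}. We prove (b) in two steps.

\textbf{Feasible matrices encode only proper colorings.} Let $\Pi\in\F(\Sigma_G)$, and suppose that $p=p(\Pi)$ encodes an improper coloring. Let the sampler play every round as in Proposition \ref{prop:no} with this fixed $p$, and implement this strategy using Proposition \ref{prop:sim}. Let $(\sigma_k)$ be the Markov chain with $\sigma_{-1}=1$ in which $i$ is followed by $b$ with probability $\pi_{bi}$.

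By \eqref{eq:LM}, $\E[x_k^TP_{\sigma_k}x_k]$ decays geometrically, so $x_k\to0$ almost surely. Hence, almost surely, the play is infinite and $X\to0$. By the strong Markov property, the answers are independent and $\Pi$-distributed. The first equation in \eqref{eq:ef} then gives $\E(m_\alpha-p_\alpha)^2\le\lambda^{2k}+\mu$ after $k$ steps of the game.

In all late rounds, we thus have $\E|m_\alpha-p_\alpha|\le2\sqrt\mu\le\eta/32$. By \eqref{eq:gain}, the expected increase of $\log X$ in such a round is at least $\delta\eta/4$. The increments are bounded, so Fatou's lemma shows that the upper limit of their running average is positive with positive probability. This contradicts $X\to0$.

\textbf{Counting the components.} The images of the maps $\psi_\kappa$ overlap only at $\pm1/3$. There, both preimages are equal to $\mp1$, and these two points have unique itineraries. A point therefore has at most two itineraries, which differ in a single letter. It follows that a vector encoding two colorings also encodes two colorings that differ at exactly one vertex. These cannot both be proper when $G$ is a union of triangles.

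Every $\Pi\in\F(\Sigma_G)$ thus encodes exactly one coloring, and it is proper. The sets
\begin{equation*}
\{\Pi\in\F(\Sigma_G):\ p(\Pi)\text{ encodes }\chi\},
\end{equation*}
indexed by the $6^{\nu/3}$ proper colorings, form a finite partition of $\F(\Sigma_G)$ into relatively closed sets. Each of them is therefore a union of components, and each contains a point $\Pi^\chi\in\F_{\eps_G}(\Sigma_G)$. Finally, \eqref{eq:eps} gives $\eps_G^{-(N-1)^2}\le2^{46\nu}\le6^{18\nu}$ for large $\nu$.
\end{proof}

The dimension $n$ of $\Sigma_G$ is polynomial in $\nu$, so the number of components is exponential in a power of $n$. Under periodic sampling, it is polynomial in $n$ by Theorem \ref{th:upper}(b). Note also that a continuous image of a convex set is connected. Any description of $\F(\Sigma_G)$ as a union of such images thus needs at least $6^{\nu/3}$ of them, whatever the slack variables and the continuous changes of variables that are used.

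\section{Conclusion}

The cost of certifying that a jumping rule stabilizes an aperiodically sampled impulsive system has been studied for a fixed number $N$ of jump maps. Gridding the Lyapunov-Metzler variable takes time $\eps^{-O(N^2)}$, up to polynomial factors. Under ETH, every sound test that is no more conservative needs time $\eps^{-\Omega(N^2)}$ in the worst case, however narrow the nondegenerate dwell-time range is. Periodic sampling admits a polynomial-time test.

These are worst-case statements. The hard systems have a large dimension, singular jump maps and very small margins. Small margins are unavoidable, since gridding takes polynomial time when $1/\eps$ is polynomial in the size. The best constant in the exponent has not been determined. Nor have we determined whether the design of controller gains, the other obstacle mentioned in \cite{Briat}, causes the same difficulty under periodic sampling.

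\end{document}
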